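# Full efficiency at no cost in robustness when the dimension is large

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A robust estimator is usually made more efficient by accepting a larger error under contamination. We show that in normal linear regression this price disappears when the number $p$ of predictors and the ratio $n/p$ are large. Given any estimator, we construct a distance-constrained one that coincides with least squares on most clean samples and has finite-sample efficiency close to one. Its maximum mean squared error is at most $1+o(1)$ times that of the given estimator, simultaneously for all contamination rates up to any $\varepsilon_0<1/2$. The error scale and the covariance of the predictors are unknown. In particular, full efficiency is compatible with asymptotically exact minimaxity among all estimators. For fixed $p$, on the contrary, the price of full efficiency is unbounded. The main result also holds for multivariate location with unknown scatter.

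## 1 Introduction

The optimality theory of robust estimation, beginning with Huber (1964) and Hampel (1974), is a theory of compromise: one fixes the efficiency at the model and minimizes the damage that outliers can do, or conversely. Martin and Zamar (1993) solved such a problem for M-estimators of location, Rieder (1994) for asymptotically linear estimators, and Roy et al. (2026) for minimum divergence estimators.

In the normal linear model the efficient estimator is the least squares estimator (LSE). Yohai (1987), Gervini and Yohai (2002) and Bondell and Stefanski (2013) showed that high efficiency is compatible with a high breakdown point. Maronna and Yohai (2013) argued for two more demanding criteria: the finite-sample efficiency, and the maximum mean squared error (MSE) at each contamination rate $\varepsilon$. Their distance-constrained maximum likelihood (DCML) estimator moves an initial estimator towards the LSE by a distance of order at most $\sqrt{p/n}$. In their simulations this raised the efficiency of an MM-estimator to nearly one without increasing its maximum MSE.

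This finding raises the question whether the compromise is needed at all. The distance constraint does not answer it. It bounds the increase of the root MSE by a multiple of $\sqrt{p/n}$, which is not negligible when $\varepsilon$ is of order $\sqrt{p/n}$, as in those simulations.

The high-dimensional theory does not answer it either. Chen, Gao and Ren (2018) and Gao (2020) found the minimax squared error, of order $p/n+\varepsilon^2$, up to constant factors. Dalalyan and Minasyan (2022) gave an asymptotically efficient estimator of a normal mean that attains this order up to a logarithmic factor when the covariance is known. For asymptotically linear location estimators the compromise is known to fade as $p$ grows (Rieder, Kohl and Ruckdeschel, 2008; Rieder, 2013). However, their maximum bias is of order at least $\varepsilon\sqrt p$, so they are far from minimax.

We prove that for large $p$ and $n/p$ no compromise is needed. *Every* estimator can be replaced by a fully efficient one whose whole maximum MSE curve is no larger, up to a factor tending to one. For fixed $p$ this is false.

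The main step is a diagnostic with the following property: outliers that escape it cannot make the loss of the LSE appreciably larger than the minimax MSE. Such outliers may still bias the LSE by as much as its sampling error. But from any configuration that escapes we build another one, with nearly the same bias, whose direction cannot be estimated. Hence no estimator can remove that bias, and the value of the minimax MSE is never needed.

Two ideas are borrowed. Contaminations hidden in a random direction were used by Diakonikolas, Kane and Stewart (2017). Likelihoods integrated over the sphere, and the link between detecting and estimating a direction, are familiar from spiked tensor models (Lesieur et al., 2017; Perry, Wein and Bandeira, 2020). In those models the alternative is specified, while here the outliers are arbitrary.

Section 2 treats regression and Section 3 multivariate location.

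## 2 Regression

Let $y=x'\beta+\sigma u$, where $x\sim \mathrm N_p(0,\Sigma)$ and $u\sim\mathrm N(0,1)$ are independent and $\theta=(\beta,\sigma,\Sigma)$ is unknown. Put
$$|a|_\theta^2=\frac{a'\Sigma a}{\sigma^2},\qquad \ell(\gamma)=|\gamma-\beta|_\theta^2 ,$$
so that $\ell$ is the standardized prediction error.

A *scenario with at most $m$ outliers* consists of a value of $\theta$ and at most $m$ of the $n$ observations fixed at arbitrary values. The remaining "clean" observations are drawn independently from the model. For an estimator $T$, let $M(T,m)$ be the supremum of $\mathrm E\,\ell(T)$ over these scenarios. Define
$$R(m)=\inf_T M(T,m),\qquad \mathrm{eff}(T)=\frac{M(\hat\beta_{\rm LS},0)}{M(T,0)} ,$$
where the infimum is over all estimators.

**Theorem 1.** *Given $\varepsilon_0\in(0,1/2)$ and $\eta>0$ there is $p_0$ with the following property. If $p\ge p_0$ and $n\ge p_0\,p$, then for every estimator $T$ there is an estimator $T^*$ such that*

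*(a) $\mathrm{eff}(T^*)\ge1-\eta$, and $\mathrm P(T^*=\hat\beta_{\rm LS})\ge 1-\eta$ in every scenario without outliers;*

*(b) $M(T^*,m)\le(1+\eta)\,M(T,m)$ for all $m\le\varepsilon_0 n$.*

Take $T$ nearly minimax. It follows that if $p\to\infty$ and $p/n\to0$, then for any sequence $m\le\varepsilon_0n$ there are estimators with
$$\mathrm{eff}(T^*)\to1\quad\text{and}\quad M(T^*,m)/R(m)\to1 .$$

**Remark.** The theorem concerns what is statistically possible. The proof gives no explicit $p_0$, and the construction is not a practical algorithm. It uses that the predictors are centered normal and that the outliers do not depend on the clean observations.

It suffices to prove the theorem along an arbitrary sequence with $p\to\infty$ and $p/n\to0$. Write
$$\delta=\sqrt{p/n},\qquad \varepsilon=m/n,\qquad R=R(m),\qquad b=b(\varepsilon)=\tan\frac{\pi\varepsilon}{2(1-\varepsilon)} .$$
Note that $b\ge\varepsilon$. In Sections 2.1, 2.2 and 2.5, the constants $C,c_1,c_2,\dots$ depend only on $\varepsilon_0$, and the terms $o(1)$ are uniform in $T$, in $m\le\varepsilon_0n$ and in the scenario. For the Efron–Stein and Vapnik–Chervonenkis (VC) inequalities see Boucheron, Lugosi and Massart (2013).

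### 2.1 Lower bounds

Suppose that the data are i.i.d. from $(1-\alpha)P_\theta+\alpha G$, where $P_\theta$ is the model and $G$ is arbitrary. Conditioning on the indices and values of the observations drawn from $G$ gives a scenario. Therefore, for every $c>0$,
$$M(T,m)\ge \mathrm E\min(\ell(T),c)-c\,\mathrm P(\mathrm{Bin}(n,\alpha)>m).\tag{1}$$
The second part of the next lemma is the two-point bound of He and Simpson (1993).

**Lemma 1.** *$R\ge R(0)=p/(n-p-1)\ge\delta^2$, and $R\ge(1-o(1))\,b^2$.*

**Proof.** Take $\Sigma=I$ and $\sigma=1$, and call $X$ the design matrix. The Bayes risk for the prior $\mathrm N(0,\lambda I)$ is $\mathrm E\,\mathrm{tr}(X'X+I/\lambda)^{-1}$. As $\lambda\to\infty$ it tends to $p/(n-p-1)$, the risk of the LSE. This proves the first assertion.

If $m\le\sqrt n$, then $b^2=o(\delta^2)$. Otherwise put $\alpha=\varepsilon(1-m^{-1/4})$ and consider $\beta=\pm(b(\alpha),0,\dots,0)'$. The two distributions are at total variation distance $(2/\pi)\arctan b(\alpha)=\alpha/(1-\alpha)$. Hence $1-\alpha$ times the maximum of their densities is an $\alpha$-contamination of both. The two losses, truncated at $c=4b(\alpha)^2$, add up to at least $2b(\alpha)^2$. Now apply (1), noting that $\mathrm P(\mathrm{Bin}(n,\alpha)>m)\le m^{-1/2}$ and $b(\alpha)/b\to1$. ∎

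### 2.2 A preliminary estimator

Since $T$ is arbitrary, we first tie it to an estimator $A$ whose error is under control. We also need a measure $L$ of lack of fit and a robust estimate $N$ of the norm $|\cdot|_\theta$.

Let "med" denote the $\lceil n/2\rceil$-th smallest value. Let $\hat\beta_{\rm LMS}$ minimize $\mathrm{med}_i|y_i-x_i'\gamma|$ (Rousseeuw, 1984), and call $\hat\sigma$ the minimum. Put
$$N(a)=\frac{\mathrm{med}_i|x_i'a|}{\hat\sigma},\qquad \Lambda(a,\gamma)=\frac1n\sum_i\mathrm{sign}(x_i'a)\,\mathrm{sign}(y_i-x_i'\gamma),$$
$$L=\delta+\min_\gamma\max_a\Lambda(a,\gamma).$$
Let $\hat\beta_{\rm D}$ attain this minimum; it is a version of the deepest fit of Rousseeuw and Hubert (1999). Define $A=\hat\beta_{\rm D}$ if $N(\hat\beta_{\rm D}-\hat\beta_{\rm LMS})\le c_0$, and $A=\hat\beta_{\rm LMS}$ otherwise. The constant $c_0$ is chosen below.

**Lemma 2.** *In each scenario there are a number $L_0\in[\delta,\delta+\varepsilon]$ and a variable $W\ge1$ such that*
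$$|A-\beta|_\theta\le b+WL,\qquad \frac1W\le\frac L{L_0}\le W,\qquad \frac1W\le\frac{N(a)}{|a|_\theta}\le W\quad(a\neq0).$$
*Each moment of $W$ is bounded for large $n$, uniformly in the scenario. Moreover $\mathrm{Var}\,L\le1/n$, and without outliers $\mathrm EL\le c_1\delta$. All this also holds for fixed $p$.*

**Proof.** Let $G$ be the matrix whose rows are $(\Sigma^{-1/2}x_i,u_i)$ for the clean $i$, and let $n_0=\lceil(1/2-\varepsilon_0)n\rceil$. Define
$$\lambda_+=\frac{s_{\max}(G)}{\sqrt{n_0}},\qquad \lambda_-=\min_{I}\frac{s_{\min}(G_I)}{\sqrt{n_0}},\qquad\kappa=\frac{\lambda_+}{\lambda_-},$$
where $s_{\max},s_{\min}$ are the extreme singular values and $G_I$ ranges over the submatrices with $n_0$ rows. For $t\ge1$ and $n_0\ge 2p+8$,
$$\mathrm P\Big(s_{\min}(G_I)\le\frac{\sqrt{n_0}}{2\mathrm e\,t}\Big)\le t^{-n_0/2},\qquad \mathrm P\big(s_{\max}(G)\ge(2+t)\sqrt n\big)\le \mathrm e^{-nt^2/2}$$
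(Halko, Martinsson and Tropp, 2011, Proposition 10.4; Davidson and Szarek, 2001, Theorem II.13). There are at most $2^n$ submatrices. Hence $\kappa$ has bounded moments, and $\mathrm P(\kappa>c_2)\le \mathrm e^{-n}$ for some $c_2$.

At least $n_0$ clean observations lie weakly on each side of any median. Therefore
$$\lambda_-\le\frac{\mathrm{med}_i|x_i'a|}{\sigma|a|_\theta}\le\lambda_+,\qquad \lambda_-\le\frac{\mathrm{med}_i|y_i-x_i'\gamma|}{\sigma\sqrt{1+\ell(\gamma)}}\le\lambda_+ .$$
It follows that $\kappa^{-1}\le N(a)/|a|_\theta\le\kappa$ and $|\hat\beta_{\rm LMS}-\beta|_\theta\le\kappa$. Thus $|A-\beta|_\theta\le(1+c_0)\kappa$.

Let $Z=\sup_{a,\gamma}|\Lambda-\mathrm E\Lambda|$. The summands of $\Lambda$ form a VC class of dimension $O(p)$, so $Z/\delta$ has bounded moments. Put $L_0=\delta+\inf_\gamma\sup_a\mathrm E\Lambda$. The choices $a=0$ and $\gamma=\beta$ show that $\delta\le L_0\le\delta+\varepsilon$. Also $L\ge\delta$ and $|L-L_0|\le Z$, so both $L/L_0$ and $L_0/L$ are at most $1+Z/\delta$.

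For $a=\beta-\gamma$, a clean summand of $\Lambda$ has mean $(2/\pi)\arctan|\gamma-\beta|_\theta$. Hence
$$\arctan|\hat\beta_{\rm D}-\beta|_\theta\le\arctan b+\pi(L+Z).$$
Since $b\le b(\varepsilon_0)<\infty$, there is $c_3>0$ such that $L+Z\le c_3$ implies $|\hat\beta_{\rm D}-\beta|_\theta\le b+C(L+Z)$. Choose $c_0$ so large that $A=\hat\beta_{\rm D}$ whenever $L+Z\le c_3$ and $\kappa\le c_2$. Then in all cases
$$|A-\beta|_\theta\le b+C\kappa\,\big(L+Z+\mathrm I(\kappa>c_2)\big),$$
and we may take $W=C\kappa\{1+Z/\delta+\mathrm I(\kappa>c_2)/\delta\}$.

Changing one observation changes $L$ by at most $2/n$, which gives the variance bound. Without outliers, $L\le\delta+Z$. ∎

By Lemmas 1 and 2, $b^2+L_0^2\le CR$, and $\ell(A)/R$ has bounded moments.

Fix an integer $k\ge2$. For $K\in\{k,k^3,\dots,k^{2k-1}\}$ let $T^{K}=T$ if $N(T-A)\le KL$, and $T^{K}=A$ otherwise. Call $T_1$ the average of these $k$ estimators.

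**Lemma 3.** *$|T_1-A|_\theta\le k^{2k}WL$, and $M(T_1,m)\le(1+C/k+o(1))\,M(T,m)$.*

**Proof.** The first assertion follows from Lemma 2. For the second, fix a scenario and distinguish three cases.

If $KL_0\le b/k$, then $|T^K-\beta|_\theta\le b(1+2W^2/k)$. Hence $\mathrm E\ell(T^K)\le(1+C/k+o(1))R$.

If $KL_0\ge kb$ and $\ell(T^K)>\ell(T)$, then $T^K=A$ and
$$KL_0/W^2\le|T-A|_\theta\le2|A-\beta|_\theta\le 2(b+W^2L_0)\le4W^2KL_0/k .$$
Thus $4W^4\ge k$ on this event, and $\mathrm E\ell(T^K)\le \mathrm E\ell(T)+4\mathrm E[W^4\ell(A)]/k\le\mathrm E\ell(T)+CR/k$.

At most one $K$ falls in neither case, and for it $\mathrm E\ell(T^K)\le\mathrm E\ell(T)+CR$.

Now average over $K$, using the convexity of $\ell$ and $R\le M(T,m)$. ∎

### 2.3 The diagnostic

Let $\varphi$ be the standard normal distribution of a pair $(z,e)$, and let $\|\cdot\|$ be the norm of $L^2(\varphi)$. Call $\Pi$ the orthogonal projection on the span of $1,z^2,ze,e^2$.

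Let $\mathcal G$ be the linear space of the functions $g$ with $\Pi g=0$ that are the sum of a quadratic form and a continuous function which is $o(z^2+e^2)$ at infinity. It is separable under the norm $|g|_*=\sup|g|/(1+z^2+e^2)$. Fix a dense sequence $g_1,g_2,\dots$ that includes the functions
$$\frac{f_K-\Pi f_K}{\|f_K\|},\qquad f_K=(z^2+e^2-K)_+,\quad K=1,2,\dots\tag{2}$$

For a function $H$ on the unit sphere of $\mathbb R^p$, with uniform probability $dw$, put
$$F(H)=\frac1p\log\int \exp H(w)\,dw .$$
The functional $F$ is convex, increasing and rotation invariant.

Split the sample into $J$ blocks whose sizes differ by at most one. Use block $j$ to estimate the covariance matrix of $(x,y)$ by minimum distance (Donoho and Liu, 1988). That is, from a countable dense set of positive definite matrices choose $\tilde V$ to minimize, within $1/n$, the largest difference over half-spaces between $\mathrm N(0,\tilde V)$ and the empirical distribution of the block.

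Let $(\tilde\beta,\tilde\sigma,\tilde\Sigma)$ be the parameter corresponding to $\tilde V$. Standardize the observations outside the block by
$$(x,y)\mapsto\big(\tilde\Sigma^{-1/2}x,\ (y-x'\tilde\beta)/\tilde\sigma\big).$$
With these standardized observations define
$$H_g(w)=\delta\sum_{i\notin\text{block }j}g(w'x_i,y_i)-\frac p2\|g\|^2,\qquad t_j=\psi\Big(J\max_{l\le J}F(H_{g_l})\Big).$$
Here $\psi$ equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and is linear in between. Thus $t_j=0$ means that the diagnostic rejects the model. Call $\hat\beta_j$ the LSE computed without block $j$.

**Theorem 2.** *Let $J\to\infty$ slowly enough. Then for all fixed $r,\eta>0$, uniformly in $j$, in $m\le rn\delta$ and in the scenario:*

*(i) $\mathrm P(t_j=1)\to1$ if there are no outliers;*

*(ii) $\mathrm E\,|t_j-\mathrm E(t_j\mid\text{block }j)|\to0$;*

*(iii) $\mathrm P\big(t_j>0,\ \ell(\hat\beta_j)>(1+\eta)R(m)\big)\to0$.*

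**Proof of (i) and (ii).** Require $J\le\delta^{-1/8}$. The fraction of outliers in a block is $O(J\delta)$. By the VC inequality, $\mathrm N(0,\tilde V)$ differs from the clean distribution by $O_P(J\delta)$, uniformly over half-spaces. So with probability tending to one the covariance $V$ of the standardized clean observations satisfies
$$\|V-I\|_{\rm op}\le\delta^{3/4}.\tag{3}$$
From now until the end of Section 2.4 we condition on a block for which (3) holds, and use standardized coordinates. The loss of $\hat\beta_j$ is unchanged, and the outliers are still fixed points.

For a clean observation, $(w'x,y)$ is centered normal with covariance $I+O(\delta^{3/4})$. Expand its density with respect to $\varphi$ in this perturbation. The terms of orders zero and one lie in the range of $\Pi$. Hence, for $g\in\mathcal G$ and uniformly in $w$,
$$\mathrm Eg(w'x,y)=O(\delta^{3/2}|g|_*),\qquad \mathrm Eg(w'x,y)^2=\|g\|^2+o(1).\tag{4}$$

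Suppose that at most $n$ independent variables $d_i$ satisfy $\mathrm E\exp(c|d_i|)\le C$ for some fixed $c,C>0$. For fixed $\lambda$, Taylor's formula gives
$$\log\mathrm E\exp\Big(\lambda\delta\sum d_i\Big)=\lambda\delta\sum\mathrm Ed_i+\frac{\lambda^2\delta^2}2\sum\mathrm{Var}\,d_i+O(p\delta).\tag{5}$$
Without outliers, (4) and (5) yield $\sup_w\log\mathrm E\exp H_g(w)\le o(p)$. By Markov's inequality, $F(H_g)\le o_P(1)$.

Now allow arbitrary outliers. Adding the clean observation $i$ changes $pF(H_g)$ by $\log\langle \exp\delta g(w'x_i,y_i)\rangle$, where $\langle\cdot\rangle$ is an average over $w$ whose weights are independent of that observation. The change lies between $\delta\langle g\rangle$ and $\langle \exp(\delta g)-1\rangle$, so its second moment is at most $C_g\delta^2$. By the Efron–Stein inequality,
$$\mathrm{Var}\,F(H_g)\le C_g/p .\tag{6}$$
The same bound holds if any nonrandom function is added to $H_g$.

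These facts prove (i) and (ii) for each fixed $J$, with bounds that do not involve the outliers. They therefore hold if $J\to\infty$ slowly enough. ∎

### 2.4 Outliers that escape the diagnostic

We now prove (iii). The following lemma compares integrals over the sphere using only pointwise moment bounds.

**Lemma 4.** *Let $H$ and $D$ be random functions on the sphere such that, for every real $\lambda$,*
$$\sup_w\log\mathrm E\exp\lambda H(w)\le O(p),\qquad \sup_w\log\mathrm E\exp\lambda D(w)\le o(p).$$
*Then $\mathrm E|F(H+D)-F(H)|\to0$.*

**Proof.** By convexity and $F(0)=0$, for $0<\alpha<1$,
$$F(H+D)-F(H)\le\alpha\{F(H+D/\alpha)-F(H)\}\le\alpha\{\tfrac12F(2H)+\tfrac12F(2D/\alpha)+F(-H)\}.$$
For any random function $G$, Jensen's inequality gives $\mathrm EF(G)_+\le p^{-1}\log(1+\sup_w\mathrm E\exp G(w))$. Hence $\limsup\mathrm E\{F(H+D)-F(H)\}_+\le C\alpha$, with $C$ independent of $\alpha$. Let $\alpha\to0$, and repeat the argument with the pair $(H+D,-D)$. ∎

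Call such a $D$ *negligible*. Suppose that $D(w)$ is $\delta\sum d_i(w)$ plus a nonrandom function, with the $d_i(w)$ as in (5). Then $D$ is negligible if $\mathrm ED(w)=o(p)$ and $\sum\mathrm Ed_i(w)^2=o(n)$, uniformly in $w$.

**Proof of Theorem 2(iii).** Suppose that it fails. Then along a subsequence there are scenarios, and blocks satisfying (3), for which the event in (iii) has conditional probability at least $c>0$. In particular
$$\mathrm P\Big(\max_{l\le J}F(H_{g_l})\le2/J\Big)\ge c.\tag{7}$$
We shall find a further subsequence and a number $B$ such that
$$\ell(\hat\beta_j)/\delta^2\to1+B^2\ \text{ in probability},\qquad \liminf R/\delta^2\ge1+B^2 .\tag{8}$$
This is a contradiction.

*Step 1: moments of the outliers.* Let $v=v_n$ be any unit vector. To each outlier outside the block associate
$$z=v'x_i,\qquad e=y_i,\qquad s=\frac{|x_i-zv|}{\sqrt{p-1}} .$$
Let $\nu_n$ give mass $1/(n\delta)$ to each such triple. Its total mass is at most $r$. Put $U=z^2+e^2+s^2$.

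The outliers contribute $p\Delta_g$ to $H_g$, where
$$\Delta_g(w)=\frac1{n\delta}\sum_{\rm outliers}g(w'x_i,y_i).$$
The average of $\Delta_g$ over the orthogonal maps that fix $v$ is the following function of $t=w'v$:
$$\bar\Delta_g(t)=\int\mathrm E\,g\big(tz+\sqrt{1-t^2}\,s\zeta,\ e\big)\,d\nu_n .\tag{9}$$
Here $\zeta$ is one coordinate of a uniform point on the sphere of radius $\sqrt{p-1}$ in $\mathbb R^{p-1}$. It has mean $0$ and variance $1$, and it is asymptotically normal.

For $g=g_l$ with $l$ fixed, (6) and (7) give $\mathrm EF(H_g)\le o(1)$. By (4) and two applications of Jensen's inequality,
$$F(p\bar\Delta_g)\le F(p\Delta_g)\le\|g\|^2/2+o(1).$$

Take $g$ as in (2), so that $\|g\|\le1$. The band $1/2\le t\le3/4$ has measure at least $\exp(-p)$ for large $p$. Hence, for large $n$, $\bar\Delta_g(t)\le2$ at some point of the band. There the expectation of $f_K$ in (9) is at least $(U/4-K)_+$, by Jensen's inequality. The coefficients of $\Pi f_K$ are $O(\|f_K\|)$. Therefore, for each $K$ and large $n$,
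$$\int(U/4-K)_+\,d\nu_n\le C\|f_K\|\Big(1+r+\int U\,d\nu_n\Big),$$
with $C$ an absolute constant.

Since $\|f_K\|\to0$, one large value of $K$ shows that $\int U\,d\nu_n$ is bounded. Letting $K\to\infty$ then shows that $U$ is uniformly integrable under the $\nu_n$. As the sequence $v$ was arbitrary, we also obtain
$$\sup_w\frac1{n\delta}\sum_{\rm outliers}\{1+(w'x_i)^2+y_i^2\}=O(1).\tag{10}$$

*Step 2: the loss of the LSE.* Let $B_n=(n\delta)^{-1}\sum_{\rm outliers}x_iy_i$. From now on take $v=B_n/|B_n|$, or any unit vector if $B_n=0$. Pass to a subsequence along which $\nu_n$ converges weakly to a finite measure $\nu$. Then
$$|B_n|=\int ze\,d\nu_n\to B:=\int ze\,d\nu .$$

By (3), (10) and $J\to\infty$, the design matrix outside the block satisfies $\|X'X/n-I\|_{\rm op}\to0$ in probability. In standardized coordinates $|\beta|=O(\delta^{3/4})$. Using (10) again,
$$\hat\beta_j-\beta=(X'X/n)^{-1}\{\Xi_n+\delta B_n+o(\delta)\},\qquad \Xi_n=\frac1n\sum_{\rm clean}x_i(y_i-x_i'\beta).$$
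Given the predictors, $\Xi_n$ is centered normal with covariance $(I+o_P(1))/n$. Since $p\to\infty$, we have $|\Xi_n|/\delta\to1$ and $v'\Xi_n/\delta\to0$ in probability. This proves the first half of (8).

*Step 3: the limit of the diagnostic.* Let $(x_i^0,y_i^0)$, $i\le n$, be independent standard normal vectors, and put
$$H^0_g(w)=\delta\sum_{i=1}^ng(w'x_i^0,y_i^0)-\frac p2\|g\|^2 .$$
Represent the clean observations outside the block as $V^{1/2}(x_i^0,y_i^0)$. Given $g\in\mathcal G$, choose $l=l_n\le J$ with $|g_l-g|_*\to0$.

Then $H_{g_l}-H_g^0-p\Delta_g$ is negligible. Indeed, its mean is $o(p)$ by (4) and (10). For clean $i$ outside the block, $g_l(w'x_i,y_i)-g(w'x_i^0,y_i^0)$ tends to zero in mean square, uniformly in $w$, because $g$ is continuous with quadratic growth. The other indices are $o(n)$ in number.

Lemma 4, (7) and the variance bound (6) now give $\mathrm EF(H_g^0+p\Delta_g)\le o(1)$. The left side is convex in $\Delta_g$. It is unchanged when $\Delta_g$ is rotated, because the law of $H^0_g$ is rotation invariant. So we may replace $\Delta_g$ by $\bar\Delta_g$.

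By weak convergence and uniform integrability, $\bar\Delta_g$ converges uniformly on $[-1,1]$. Its limit $\Delta_g^\infty$ is given by (9) with $\nu$ in place of $\nu_n$ and $\zeta\sim\mathrm N(0,1)$. Thus $\mathrm EF(H_g^0+p\Delta_g^\infty(w'v))\le o(1)$, and by (6)
$$F\big(H_g^0+p\Delta_g^\infty(w'v)\big)\le o_P(1)\qquad\text{for all }g\in\mathcal G.\tag{11}$$
By invariance, (11) holds for every unit vector $v$.

Jensen's inequality and the concentration of $w'v$ at zero give $\Delta_g^\infty(0)\le\|g\|^2/2$. This also holds for all multiples of $g$, so $\Delta_g^\infty(0)=0$. For $g=\cos z-\Pi\cos z$ it reads
$$\int\Big\{\exp(-s^2/2)-\exp(-1/2)\,\frac{3-s^2}2\Big\}\,d\nu=0 .$$
The integrand is positive except at $s=1$. Hence $s=1$ almost everywhere, and we may regard $\nu$ as a measure on the $(z,e)$ plane. Then
$$\Delta_g^\infty(t)=\int\Omega_tg\,d\nu,\qquad \Omega_tg(z,e)=\mathrm E\,g\big(tz+\sqrt{1-t^2}\,\zeta,e\big).$$

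*Step 4: a smooth contamination.* If $B=0$, the second half of (8) follows from Lemma 1. Assume $B>0$. Fix $0<\alpha<1/4$, and put $\rho=1-\alpha$ and $\omega=\alpha^3/4$.

Let $\nu^0$ be the restriction of $\nu$ to a large disc. Let $h$ be the density with respect to $\varphi$ of the measure
$$\rho\int\mathrm N_2\big(\rho a,(1-\rho^2)I\big)\,d\nu^0(a).$$
It is nonnegative, bounded and continuous. Write $\Pi h=\bar h+Q$, where
$$\bar h=\rho\,\nu^0(\mathbb R^2),\qquad Q=q_1(z^2-1)+q_2(e^2-1)+B_0\,ze,\qquad B_0=\rho^3\!\int ze\,d\nu^0 .$$
Put $g=h-\Pi h\in\mathcal G$ and $\xi(t)=\int g\,\Omega_tg\,d\varphi$.

Let $a_{il}$ be the integral under $\nu^0$ of the product of the orthonormal Hermite polynomials of degrees $i$ in $z$ and $l$ in $e$. The corresponding Hermite coefficient of $h$ is $\rho^{1+i+l}a_{il}$, and $\Omega_t$ multiplies it by $t^i$. Hence
$$\int\Omega_tg\,d\nu^0=\sum t^i\rho^{1+i+l}a_{il}^2,\qquad \xi(t)=\sum t^i\rho^{2(1+i+l)}a_{il}^2 ,$$
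where the sums omit $(i,l)=(0,0),(2,0),(1,1),(0,2)$. Termwise integration is valid because these polynomials are uniformly bounded on the disc. In particular $\xi(t)\le\xi(|t|)$, and $\int\Omega_tg\,d\nu^0\ge\xi(t)/\rho$ for $t\ge0$.

Outside the disc we use $\Omega_tg\ge-\Omega_t\Pi h\ge-C(1+z^2+e^2)$, where $C$ depends on $\nu$ but not on the disc. We can therefore take the disc so large that $B_0\ge\rho^4B$ and
$$\Delta_g^\infty(t)\ge\xi(t)/\rho-\omega/3\qquad(0\le t\le1).\tag{12}$$

Define a density with respect to $\varphi$ by
$$q=(1-\delta\bar h)\frac{\exp(-\delta Q)}{\int\exp(-\delta Q)\,d\varphi}+\delta h .$$
Let $P_v$ be the law of $(x,e)$ with density $q(v'x,e)$ relative to $\mathrm N_{p+1}(0,I)$. It is a $\delta\bar h$-contamination of a normal regression of $e$ on $x$, with coefficient $-\delta(B_0+o(1))v$, scale $1+O(\delta)$ and predictor covariance $I+O(\delta)$.

*Step 5: its likelihood.* Let $(x_i,e_i)$, $i\le n$, be i.i.d. from $P_v$, and put $Y(w)=\sum_i\log q(w'x_i,e_i)$. We claim that with probability tending to one
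$$F\big(Y+p\,\omega\,\mathrm I(|w'v|\ge\alpha)\big)\le\omega/2 .\tag{13}$$

With $U_1=1+z^2+e^2$ we have
$$|\log q|\le C\delta U_1,\qquad |q-1-\delta g|\le C\delta^2U_1^2\exp(C\delta U_1).$$
Write $q_w=q(w'x,e)$, and let $\mathrm E_0$ denote the standard normal expectation. Uniformly in $w$,
$$\mathrm E_0[q_v\log q_w]=\mathrm E_0[\log q_w-(q_w-1)]+\mathrm E_0[(q_v-1)\log q_w]=\delta^2\{-\|g\|^2/2+\xi(w'v)+o(1)\}.$$
Couple $(x_i,e_i)$ with $(x_i^0,y_i^0)$ so that they differ with probability $O(\delta)$. Then $\delta^{-1}\log q(w'x_i,e_i)-g(w'x_i^0,y_i^0)$ has a bounded exponential moment and tends to zero in mean square, uniformly in $w$. Hence $Y-H_g^0-p\xi(w'v)$ is negligible.

By Lemma 4, it suffices to show that
$$\int\exp\{H_g^0(w)+p\xi(t)+p\,\omega\,\mathrm I(|t|\ge\alpha)\}\,dw\le\exp\{p(\omega/3+o_P(1))\},\qquad t=w'v.$$

First consider the set where $|t|\ge\alpha$ and $\xi(|t|)\le\alpha^2/4$. Its measure is at most $2\exp(-p\alpha^2/2)$, and on it $\xi(t)+\omega\le\alpha^2/2$. By (5), the integral over this set has expectation at most $\exp o(p)$.

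Outside this set, $1/\rho\ge1+\alpha$ and (12) give
$$\xi(t)+\omega\,\mathrm I(|t|\ge\alpha)\le\xi(|t|)/\rho\le\Delta_g^\infty(|t|)+\omega/3 .$$
Apply (11) with $v$ on the hemisphere $t\ge0$, and with $-v$ on the other one. This proves (13).

*Step 6: the minimax bound.* Draw $v$ uniformly on the sphere and, independently, $\beta_0\sim\mathrm N(0,4I/(\alpha n))$. Given these, draw $(x_i,e_i)$ from $P_v$ and observe $x_i$ and $y_i=x_i'\beta_0+e_i$. The regression parameter of the clean component is
$$\beta=\beta_0-\delta(B_0+o(1))v .$$
Call this experiment $\mathrm P$, and call $\mathrm P_0$ the one with $q$ replaced by $1$. Their likelihood ratio, as laws of $\beta_0$ and the data, is $\exp pF(Y)$. Let $T$ be any estimator.

First, $T$ cannot be too close to $\beta_0$. Under $\mathrm P_0$ the posterior of $\beta_0$ is normal with precision $X'X+(\alpha n/4)I$. This matrix is at most $(1+\alpha/2)nI$, except with probability $\exp(-c_\alpha n)$. Since the posterior probability of a ball is largest when it is centered at the posterior mean,
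$$\mathrm P_0\big(|T-\beta_0|^2\le(1-\alpha)\delta^2\big)\le \mathrm P\big(\chi_p^2\le(1-\alpha/2)p\big)+\exp(-c_\alpha n)\le2\exp(-\alpha^2p/16).$$
By (13), the likelihood ratio is at most $\exp(p\omega/2)$ with $\mathrm P$-probability tending to one. As $\omega/2<\alpha^2/16$, we get
$$\mathrm P\big(|T-\beta_0|^2>(1-\alpha)\delta^2\big)\to1.\tag{14}$$

Second, $T$ cannot find $v$. Given $\beta_0$ and the data, $v$ has posterior density $\exp\{Y(w)-pF(Y)\}$. Since $\exp pF(Y)$ is a likelihood ratio, $\mathrm P(F(Y)<-\omega/4)\le\exp(-p\omega/4)$. By (13), the posterior mass of $\{w:|w'v|\ge\alpha\}$ is therefore at most $\exp(-p\omega/4)$, with probability tending to one.

Let $\Gamma$ be the posterior mean of $vv'$. We have just shown that $\mathrm E\,\mathrm{tr}\,\Gamma^2=\mathrm E\,v'\Gamma v\le\alpha^2+o(1)$. If $\hat u$ is the direction of $T-\beta_0$, then
$$\mathrm E(\hat u'v)^2=\mathrm E\,\hat u'\Gamma\hat u\le(\mathrm E\,\mathrm{tr}\,\Gamma^2)^{1/2}\le\alpha+o(1).$$
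Hence $|\hat u'v|\le\alpha^{1/4}$ with probability at least $1-\sqrt\alpha-o(1)$. Together with (14), this shows that with probability at least $1-\sqrt\alpha-o(1)$
$$\ell(T)\ge(1-\alpha^{1/4})\,(1-\alpha+B_0^2-o(1))\,\delta^2 .$$
All these bounds are uniform in $T$.

The number of outliers is binomial with mean $n\delta\bar h\le(\rho+o(1))m$, because $0<\nu(\mathbb R^2)\le\liminf m/(n\delta)$. So it is at most $m$ with probability tending to one. Apply (1), averaged over $(\beta_0,v)$, and let $\alpha\to0$. This gives the second half of (8). ∎

**Remark.** Condition (11) does not force $B=0$. If $\nu$ has density $r(z+e)^2/2$ with respect to $\varphi$, then every $\Delta_g^\infty$ vanishes, while $B=r$.

### 2.5 Efficiency and robustness

We now prove Theorem 1. Keep $k$ fixed as in Section 2.2, and put $\tau=\psi(L/(2c_1\delta))$. Let $S_j=\hat\beta_j$ if $N(\hat\beta_j-A)\le k\delta$, and $S_j=A$ otherwise. Define
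$$T_2=\frac1J\sum_{j=1}^J\{\tau t_jS_j+(1-\tau t_j)T_1\}.$$
By Lemmas 2 and 3, the second moments of $\ell(S_j)/R$ and $\ell(T_1)/R$ are bounded by a constant $C_k$. Events of vanishing probability therefore contribute $o(R)$ to their risks.

*Robustness.* We show that
$$M(T_2,m)\le(1+C/\sqrt k+o(1))\,M(T,m).\tag{15}$$

If $\tau>0$ then $L\le4c_1\delta$. Hence $|T_2-T_1|_\theta\le C_kW\delta$ always. If $m>rn\delta$, Lemma 1 gives $R\ge r^2\delta^2/2$ for large $n$. So for a large $r=r(k)$, (15) holds for these $m$ by Lemma 3 and the triangle inequality.

Now let $m\le rn\delta$, and put $\bar t=J^{-1}\sum\tau t_j$. The variance of $\tau$ is $O(1/p)$ by Lemma 2. By Theorem 2(ii), $J^{-1}\sum t_j$ differs by $o_P(1)$ from an average of $J$ independent variables in $[0,1]$. Hence $\mathrm{Var}\,\bar t\to0$. By convexity and the Cauchy–Schwarz inequality,
$$\mathrm E\ell(T_2)\le(1-\mathrm E\bar t)\,\mathrm E\ell(T_1)+\frac1J\sum_j\mathrm E[\tau t_j\ell(S_j)]+o(R).$$
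In view of Lemma 3, it remains to prove that
$$\mathrm E[\tau t_j(\ell(S_j)-R)_+]\le(C/\sqrt k+o(1))R .$$

The event $N(\hat\beta_j-A)\le k\delta$ contributes $o(R)$, by Theorem 2(iii). On its complement $S_j=A$, and $\tau>0$ implies $|A-\beta|_\theta\le b+CW\delta$. There are two cases.

- If $R\ge k\delta^2$, Lemma 1 gives $\ell(A)\le(1+CW^2/\sqrt k+o(1))R$, which suffices.
- If $R<k\delta^2$, Theorem 2(iii) lets us assume $\ell(\hat\beta_j)\le2R$. Then $k\delta<N(\hat\beta_j-A)\le CW^2\sqrt k\,\delta$, so $CW^2\ge\sqrt k$. The contribution is at most $C\,\mathrm E[W^2\ell(A)]/\sqrt k\le CR/\sqrt k$.

This proves (15).

*Efficiency.* Without outliers, $\mathrm P(\tau t_j=1)\to1$ by Lemma 2 and Theorem 2(i). The errors of $A$, $\hat\beta_j$ and $\hat\beta_{\rm LS}$, divided by $\delta$, have bounded moments. Therefore
$$\mathrm E|S_j-\hat\beta_j|_\theta^2\le\frac{\mathrm E[W|A-\hat\beta_j|^3_\theta]}{k\delta}\le\frac{C\delta^2}k .$$
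Let $n_j$ be the number of observations outside block $j$. Given the predictors, $\hat\beta_j-\hat\beta_{\rm LS}$ is centered and uncorrelated with $\hat\beta_{\rm LS}$. Hence
$$\mathrm E|\hat\beta_j-\hat\beta_{\rm LS}|_\theta^2=\frac p{n_j-p-1}-\frac p{n-p-1}=o(\delta^2).$$
It follows that $\mathrm E|T_2-\hat\beta_{\rm LS}|_\theta^2\le(C/k+o(1))\delta^2$.

*The final estimator.* Let $k\to\infty$ slowly. We obtain $\eta_n\to0$, independent of $T$, such that $M(T_2,m)\le(1+\eta_n)M(T,m)$ for all $m\le\varepsilon_0n$, and $\mathrm E|T_2-\hat\beta_{\rm LS}|^2_\theta\le\eta_n\delta^2$ without outliers. Apply to $T_2$ a DCML step of the form used by Maronna and Yohai:
$$T^*=t\hat\beta_{\rm LS}+(1-t)T_2,\qquad t=\min\Big(1,\frac{\eta_n^{1/4}\delta}{N(\hat\beta_{\rm LS}-T_2)}\Big).$$

Since $|T^*-T_2|_\theta\le W\eta_n^{1/4}\delta$ and $R\ge\delta^2$, part (b) follows. Without outliers, Markov's inequality gives $\mathrm P(t<1)\le C\eta_n^{1/4}$. Also $|T^*-\hat\beta_{\rm LS}|_\theta\le|T_2-\hat\beta_{\rm LS}|_\theta$, so $\mathrm{eff}(T^*)\to1$. This proves (a). ∎

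### 2.6 Fixed dimension

The requirement that $p$ be large cannot be dropped. The reason is the contiguity argument familiar from shrinking neighborhoods (Rieder, 1994).

**Theorem 3.** *Let $p$ be fixed, $n\to\infty$ and $m=[\sqrt n]$. If $\mathrm{eff}(T_n)\to1$, then $M(T_n,m)/R(m)\to\infty$.*

**Proof.** By Lemma 2, $R(m)\le M(A,m)=O(1/n)$.

Take the prior of Lemma 1, with $\lambda$ so large that the Bayes risk is $R(0)-o(1/n)$. The average risk of an estimator exceeds the Bayes risk by its mean squared distance to the posterior mean. So this distance is $o(1/n)$ for both $T_n$ and $\hat\beta_{\rm LS}$. Hence there are parameters $\theta_n=(\beta_n,1,I)$ under which $\sqrt n(T_n-\hat\beta_{\rm LS})\to0$ in probability.

Fix $a>0$. Let $G$ be $P_{\theta_n}$ conditioned on the event that $u$ and the first predictor both exceed $a$. Contaminate $P_{\theta_n}$ with $G$ at rate $1/(2\sqrt n)$. The likelihood ratio of the sample has a bounded second moment, so $\sqrt n(T_n-\hat\beta_{\rm LS})$ still tends to zero in probability.

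Under this contamination, the first coordinate of $\sqrt n(\hat\beta_{\rm LS}-\beta_n)$ is asymptotically normal with mean at least $a^2/2$. By (1), $\liminf nM(T_n,m)\ge a^4/4$, and $a$ is arbitrary. ∎

## 3 Multivariate estimation

Now let the clean observations be $\mathrm N_p(\mu,\Sigma)$, with $\theta=(\mu,\Sigma)$ unknown. Put $|a|_\theta^2=a'\Sigma^{-1}a$ and $\ell(\gamma)=|\gamma-\mu|^2_\theta$. Define scenarios, $M$ and $R$ as before.

**Theorem 4.** *Theorem 1 holds for the estimation of $\mu$, with the sample mean in place of the LSE.*

**Proof.** We give the changes needed in Section 2.

*Lemma 1.* Now $R(0)=p/n$. Replace the function $(2/\pi)\arctan$ by $2\Phi-1$, where $\Phi$ is the standard normal distribution function. Then $b=\Phi^{-1}(1/(2(1-\varepsilon)))\ge\varepsilon$, and the proof is the same.

*Lemma 2.* Put
$$\hat\sigma(a,\gamma)=\mathrm{med}_i|a'(x_i-\gamma)|,\qquad \hat\sigma(a)=\min_\gamma\hat\sigma(a,\gamma),\qquad N(d)=\sup_{a\ne0}\frac{a'd}{\hat\sigma(a)} .$$
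Let $G$ have rows $\Sigma^{-1/2}(x_i-\mu)$. In the definition of $\lambda_-$, center the columns of each $G_I$. Its singular values are then distributed as those of an $(n_0-1)\times p$ standard normal matrix. Thus $\kappa=\max(\lambda_+,1/\lambda_-)$ satisfies the same tail bounds as before.

For $a'\Sigma a=1$ we have $\lambda_-\le\hat\sigma(a)\le\hat\sigma(a,\mu)\le\lambda_+$. Hence $\kappa^{-1}\le N(d)/|d|_\theta\le\kappa$.

Replace $\hat\beta_{\rm LMS}$ by a minimizer $\hat\gamma$ of $\sup_a\hat\sigma(a,\gamma)/\hat\sigma(a)$. The minimum is at most $\kappa^2$. So for each $a$ with $a'\Sigma a=1$, at least $n_0$ clean observations satisfy $|a'(x_i-\hat\gamma)|\le\kappa^3$. One of them also satisfies $|a'(x_i-\mu)|\le\kappa$. Therefore $|\hat\gamma-\mu|_\theta\le2\kappa^3$.

Finally take $\Lambda(a,\gamma)=n^{-1}\sum\mathrm{sign}(a'(x_i-\gamma))$. At $a=\Sigma^{-1}(\mu-\gamma)$ a clean summand has mean $2\Phi(|\gamma-\mu|_\theta)-1$. The rest of the proof applies, with $\kappa^3$ replacing the leading factor $\kappa$ in $W$.

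*Theorem 2.* Delete the variable $e$, and let $\Pi$ project on the span of $1,z,z^2$. Fit both $\mu$ and $\Sigma$ to the block by minimum distance. The standardized clean mean is then also at most $\delta^{3/4}$ in norm, with probability tending to one, so (4) holds.

In Step 2, $B_n=(n\delta)^{-1}\sum_{\rm outliers}x_i$ and $B=\int z\,d\nu$. In Step 4, $Q=q_1(z^2-1)+B_0z$ with $B_0=\rho^2\int z\,d\nu^0$, and the Hermite sums run over degrees $i\ge3$. The normal component of $P_v$ has mean $-\delta(B_0+o(1))v$. In Step 6 one observes $x_i+\beta_0$, and $X'X$ is replaced by $nI$.

The remaining steps, Lemmas 3 and 4, and Section 2.5 are unchanged, except that the two sample means differ in mean square by $p/n_j-p/n$. ∎
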